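\documentclass[envcountsame]{llncs}
\usepackage[utf8]{inputenc}
\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\C}{\ensuremath{\zeta}}
\newcommand{\NP}{\ensuremath{\mathcal{NP}}}
\newcommand{\RP}{\ensuremath{\mathcal{RP}}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\eu}{\mathrm{e}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\head}[1]{\par\vspace{2ex}\noindent\textbf{#1}}

\title{Graph Clustering with Surprise:\\ Tight Bounds on Approximability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
The quality measure \emph{surprise} rates a clustering by the probability $S$ that a random graph has at least as many edges inside the clusters as the given one.
Fleck, Kappes and Wagner proved that optimizing it exactly is \NP-hard.
We determine how well it can be approximated.
For the usual objective $-\log S$, no polynomial time algorithm achieves a ratio of $n^{1/2-\varepsilon}$ on graphs with $n$ vertices unless $\NP=\RP$, and we give a deterministic algorithm with ratio $O(\sqrt n)$.
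Assuming only $\mathcal P\neq\NP$, we exclude the ratio $n^{2/5-\varepsilon}$ for $-\log S$ and the ratio $2^{n^{2-\varepsilon}}$ for $S$ itself.
\end{abstract}

\section{Introduction}
\label{sec:introduction}
A common way to divide a network into densely connected groups is to choose a quality measure for partitions of its vertices and to search for a partition that scores well.
Since most such measures are hard to optimize, one would like to know how close to the optimum an efficient algorithm can get.

For \emph{modularity}, which compares a clustering with a random \emph{null model}, this question has been studied in some depth.
DasGupta and Desai~\cite{dd} obtain logarithmic ratios under conditions on the degrees.
Dinh, Li and Thai~\cite{dlt} exclude every multiplicative guarantee on multigraphs, by showing that it is hard to decide whether the optimum is positive.

The measure \emph{surprise}~\cite{amm,am} also uses a null model.
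It is a tail probability $S$, and is usually maximized in the form $-\log S$.
Traag, Aldecoa and Delvenne~\cite{tad} approximate this quantity by a Kullback--Leibler divergence and base a fast heuristic on it.
The work closest to ours is that of Fleck, Kappes and Wagner~\cite{fkw}, whose main theorem states that the decision problem for surprise is \NP-complete.
Their reduction rests on the structure of exactly optimal clusterings and does not address approximation.
The argument for modularity does not carry over either, because the maximum of $-\log S$ is positive on every graph that is neither complete nor edgeless.
We are not aware of any earlier inapproximability result or nontrivial approximation guarantee for surprise.

We strengthen the theorem of~\cite{fkw} to hardness of approximation within a polynomial factor, and we show that the exponent is optimal.
For every fixed $\varepsilon>0$, the following holds on simple unweighted graphs with $n$ vertices.
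\begin{itemize}
\item The maximum of $-\log S$ cannot be approximated within $n^{1/2-\varepsilon}$ unless $\NP=\RP$ (Corollary~\ref{cor:hard}), but it can be approximated within $O(\sqrt n)$ in deterministic polynomial time (Theorem~\ref{thm:alg}).
\item Under deterministic reductions, it is \NP-hard to approximate the maximum of $-\log S$ within $n^{2/5-\varepsilon}$, and the minimum of $S$ within $2^{n^{2-\varepsilon}}$ (Corollary~\ref{cor:hard}). For $S$, every clustering achieves the ratio $2^{n^2/2}$.
\item For maximum degree $d=n^c$, where $0<c<1$, the best ratio for $-\log S$ lies between $d^{1/2-\varepsilon}$ and $O(\sqrt{d\log n})$ unless $\NP=\RP$ (Theorems~\ref{thm:sparse} and~\ref{thm:alg}).
\end{itemize}

\head{Notation.}
Throughout, $G=(V,E)$ is a simple graph with $n$ vertices, $m$ edges and $p:=\binom n2$ vertex pairs.
We assume $0<m<p$, since otherwise all clusterings have the same value.
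As in~\cite{fkw}, a clustering $\C$ is a partition of $V$, and $i_p(\C)$ and $i_e(\C)$ count the vertex pairs and the edges that lie within a cluster.
We drop the argument $\C$ where no confusion can arise, and we put
\[
\rho:=m/p,\qquad \mu:=\min\{m,p-m\},\qquad \delta:=\mu/p,\qquad \Lambda:=\ln(\eu/\delta).
\]
The notation $x=y\pm z$ means $|x-y|\le z$.

\section{Definition and Basic Properties}
\label{sec:basic}
Choose $m$ of the $p$ vertex pairs uniformly at random, and let $X$ count the chosen pairs that lie within a cluster of $\C$. Then
\[
S(\C):=\Pr[X\ge i_e]=\sum_{i=i_e}^m\frac{\binom{i_p}{i}\binom{p-i_p}{m-i}}{\binom pm},
\qquad \sigma(\C):=-\ln S(\C).
\]
We write $\sigma^*=\sigma^*(G)$ for the maximum of $\sigma$.
An algorithm approximates $\sigma^*$ within $f$ if it returns a clustering with $\sigma\ge\sigma^*/f$; a randomized algorithm has to do so with probability at least $2/3$.
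The base of the logarithm does not affect this ratio.

We will describe $\sigma$ in terms of the \emph{excess} $\Delta(\C):=i_e-\rho\, i_p=i_e-\Ex X$ and of $\kappa(\C):=\min\{i_p,p-i_p\}$. For $x>0$ and $k>0$, let
\[
\psi(x,k):=\frac{x^2}{x+2\delta k}.
\]
This function increases in $x$, decreases in $k$, and satisfies $\psi(x/3,k)\ge\psi(x,k)/9$ and $\psi(x,2k)\ge\psi(x,k)/2$.

\head{Basic Properties.}
We use the Chernoff--Hoeffding bounds in the following form.
If $U$ is a sum of $\ell$ independent $0/1$ variables and $x>0$, then each of $\Pr[U\ge\Ex U+x]$ and $\Pr[U\le\Ex U-x]$ is at most
\begin{equation}\label{eq:tail}
\min\Bigl\{\exp\Bigl(-\frac{2x^2}{\ell}\Bigr),\ \exp\Bigl(-\frac{x^2}{2(\Ex U+x)}\Bigr)\Bigr\}.
\end{equation}
The same holds if $U$ counts the successes in $\ell$ draws without replacement~\cite[Sect.~6]{hoeffding}.
The first bound in part (iii) below has a counterpart for asymptotic surprise in~\cite{tad}.

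\begin{lemma}\label{lem:lower}
For every clustering, the following statements hold.
\begin{enumerate}
\item[(i)] If all clusters are cliques, then $\sigma\ge i_p\ln(1/\rho)\ge(1-\rho)\,i_p$.
\item[(ii)] If $i_e>0$, then $\sigma\ge i_e\ln\bigl(i_e/(\eu\rho\, i_p)\bigr)$.
\item[(iii)] If $\Delta>0$, then $\sigma\ge 2\Delta^2/\mu$ and $\sigma\ge\Delta^2/(2i_e)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Any $i$ fixed pairs are all chosen with probability at most $\rho^i$.
Hence $S\le\binom{i_p}{i_e}\rho^{i_e}$, which gives (i) and (ii).
For (iii), apply~(\ref{eq:tail}) to the upper tail of $X$, which arises from $m$ draws, and to the lower tail of $i_p-X$, which arises from drawing the $p-m$ pairs that are not chosen. \qed
\end{proof}

\begin{lemma}\label{lem:upper}
If $\Delta\le0$, then $\sigma\le\ln(p+1)$. If $\Delta>0$, then
\[
\sigma\le12\Lambda\,\psi(\Delta,\kappa)+2\ln(p+1).
\]
\end{lemma}
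\begin{proof}
If $\Delta\le0$, then $i_e\le\Ex X\le i_e-1+(m+1)S$, so $S\ge1/(m+1)$.

Let $\Delta>0$, which implies $0<i_p<p$.
Put $B_\ell(i):=\binom\ell i\rho^i(1-\rho)^{\ell-i}$ and $\KL(y):=y\ln\frac y\rho+(1-y)\ln\frac{1-y}{1-\rho}$.
Since $i$ is a most likely value of the binomial distribution with parameters $\ell$ and $i/\ell$, we have $B_\ell(i)\ge\eu^{-\ell\,\KL(i/\ell)}/(\ell+1)$.
The first summand of $S$ equals $B_{i_p}(i_e)B_{p-i_p}(m-i_e)/B_p(m)$, and $B_p(m)\le1$. Therefore
\begin{equation}\label{eq:kl}
\sigma\le i_p\,\KL\Bigl(\rho+\frac{\Delta}{i_p}\Bigr)+(p-i_p)\,\KL\Bigl(\rho-\frac{\Delta}{p-i_p}\Bigr)+2\ln(p+1).
\end{equation}
From $\ln z\le z-1$ we get $\KL(\rho+x)\le x^2/(\rho(1-\rho))\le2x^2/\delta$.
For a second estimate, let $h(y):=\ln(1/y)/(1-y)$, which is decreasing on $(0,1)$.
As $\KL$ is convex and vanishes at $\rho$, the value $\KL(\rho+x)$ is at most $x\,h(\rho)$ for $x\ge0$ and at most $|x|\,h(1-\rho)$ for $x\le0$.
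In both cases it is at most $|x|\,h(\delta)\le2\Lambda|x|$.
So each of the first two terms in~(\ref{eq:kl}) is at most $2\Lambda\min\{\Delta,\Delta^2/(\delta\kappa)\}\le6\Lambda\,\psi(\Delta,\kappa)$. \qed
\end{proof}

\head{Signed Weights.}
Give a pair $\{u,v\}$ the weight $b_{uv}:=1-\rho$ if it is an edge and $b_{uv}:=-\rho$ otherwise.
The weights sum to zero, and $\Delta(\C)$ is the total weight of the intracluster pairs.
For $R\subseteq V$, let $b(R)$ be the total weight of the pairs inside $R$, and let
\[
D(R):=\sum_{u\in R}\bigl(\rho(n-1)-\deg u\bigr)=-\sum_{u\in R}\sum_{v\ne u}b_{uv}.
\]
A clustering with one giant cluster can have small $\kappa$ although $i_p$ is large.
The next lemma deals with this case, both in the reduction and in the algorithm.

\begin{lemma}\label{lem:giant}
Let $p/2<i_p(\C)<p$ and $\kappa=\kappa(\C)$.
There are a nonempty set $R\subseteq V$ with $|R|^2\le\kappa$ and $|R|\,n\le2\kappa$, and clusterings $\C_1,\C_2$ with at most $\kappa$ intracluster pairs each, such that
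\[
\Delta(\C)=D(R)+\Delta(\C_1)+\Delta(\C_2).
\]
\end{lemma}
\begin{proof}
Let $C$ be a largest cluster and $R:=V\setminus C$.
From $p/2<i_p\le n(|C|-1)/2$ we get $|C|>n/2$.
As $\kappa=p-i_p\ge|R||C|$, the bounds on $|R|$ follow.
In both $\C_1$ and $\C_2$, let the vertices of $C$ be singletons.
Let $R$ be one cluster of $\C_1$, and let $\C_2$ agree with $\C$ on $R$.
Both clusterings have at most $|R|^2\le\kappa$ intracluster pairs.
If $y$ is the total weight between $C$ and $R$, then $b(C)+y+b(R)=0$ and $D(R)=-y-2b(R)$.
Hence $b(C)=D(R)+b(R)=D(R)+\Delta(\C_1)$, and $\Delta(\C)=b(C)+\Delta(\C_2)$. \qed
\end{proof}

We obtain a criterion for a graph to have no good clustering at all.

\begin{proposition}\label{prop:criterion}
Let $\rho_0\in[0,1]$, $\Gamma\ge0$ and $L\ge1$. Suppose that
\begin{enumerate}
\item[(a)] every vertex has degree $\rho_0(n-1)\pm\Gamma$, and
\item[(b)] every clustering satisfies $i_e\le\rho_0\,i_p+\Gamma\sqrt{i_p}+L$.
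\end{enumerate}
Then $\sigma^*=O\bigl((L+\Gamma^2/\delta)\log n\bigr)$.
\end{proposition}
\begin{proof}
Averaging (a) gives $|\rho-\rho_0|\le\Gamma/(n-1)$, and so $D(R)\le2\Gamma|R|$ for all $R$.
Since $\sqrt{i_p}\le n-1$, (b) gives $\Delta\le2\Gamma\sqrt{i_p}+L$ for all clusterings.
Consider a clustering with $\Delta>0$.
Using Lemma~\ref{lem:giant} if $i_p>p/2$, we get $\Delta\le6\Gamma\sqrt\kappa+2L$.
Thus $\Delta\le4L$ or $\Delta\le12\Gamma\sqrt\kappa$, and $\psi(\Delta,\kappa)\le\max\{4L,72\Gamma^2/\delta\}$.
The claim follows from Lemma~\ref{lem:upper} and $\Lambda\le\ln(\eu p)$. \qed
\end{proof}

\section{Complexity}
\label{sec:complexity}
We prove hardness for a gap version of the decision problem of~\cite{fkw}.

\begin{problem}[\textsc{Gap Surprise}$(\beta_1,\beta_2)$]
Given a graph $G$ with $n$ vertices, distinguish between $\sigma^*(G)\ge n^{\beta_1}$ and $\sigma^*(G)\le n^{\beta_2}$.
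\end{problem}

The reduction starts from the following problem, where $\omega$ is the clique number.
Building on work of H{\aa}stad~\cite{hastad}, Zuckerman~\cite{zuckerman} showed that it is \NP-hard under deterministic reductions for every fixed $0<\gamma<1/2$.

\begin{problem}[\textsc{Gap Clique}$(\gamma)$]
Given a graph $H$ with $N$ vertices, distinguish between $\omega(H)\ge N^{1-\gamma}$ and $\omega(H)\le N^\gamma$.
\end{problem}

Cliques are a known source of hardness for density problems with freely chosen signed weights, see for example~\cite{yang}.
Here the weights $b_{uv}$ are dictated by the graph and sum to zero, which tends to create good clusterings that have nothing to do with cliques.
We therefore embed a power of $H$, the \emph{core}, in a much larger complete $r$-partite graph, the \emph{background}.
The background fixes the density at about $1-1/r$, and none of its large subsets is noticeably denser than that.
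A large clique in the core exceeds this density, whereas all large subsets of the core fall below it if $H$ has only small cliques.
The two parts are linked in a random-like way that makes all degrees almost equal.
Without this last property, cutting off the vertices of low degree would already give a good clustering.

Fix a rational $\alpha$ with $3/4\le\alpha<1$ and an integer $t$ so large that $\gamma:=2/t$ satisfies $4\gamma<1-\alpha$.
Let $H$ be an instance of \textsc{Gap Clique}$(\gamma)$.
In this section, hidden constants may depend on $\alpha$ and $t$, and $N$ is assumed to exceed a suitable constant; smaller instances are solved directly.
Let $s:=N^t$, and let $r$ and $w$ be the smallest powers of two with $r\ge(2tN)^2$ and $w\ge s^{1/\alpha}$.
Put $n:=s+w$ and $\Gamma:=n^{2\alpha-1+\gamma}$. Then $w=(1-o(1))n$ and
\begin{equation}\label{eq:params}
\begin{gathered}
s=\Theta(n^\alpha),\qquad r=O(n^\gamma),\qquad rs\le w,\\
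s^2/w=O(\Gamma),\qquad \Gamma\ge n^{1/2+\gamma},\qquad \Gamma/n=o(1/r).
\end{gathered}
\end{equation}

The graph $G$ has vertex set $K\cup W$.
The core $K:=V(H)^t$ carries the $t$-th strong power of $H$: two distinct tuples are adjacent if, in every coordinate, their entries are equal or adjacent in $H$.
The background $W$ consists of $r$ classes of $w/r$ vertices each, and two of its vertices are adjacent if and only if they belong to different classes.

It remains to choose the edges between $W$ and $K$, which we call the \emph{linking}.
For $v\in K$, let $\bar d(v)$ be the number of other core vertices not adjacent to $v$, and let
\begin{equation}\label{eq:pi}
\pi_v:=\frac{\lfloor n/r\rfloor-\bar d(v)}{w}=\frac1r+\frac{\lfloor s/r\rfloor-\bar d(v)}{w}=\frac1r\pm\frac sw .
\end{equation}
By~(\ref{eq:params}), $\pi_v\in[0,1]$. This is the fraction of the background that $v$ should miss.
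For $u\in W$ and $v\in K$, put $Z_{uv}:=\pi_v$ if $\{u,v\}$ is an edge and $Z_{uv}:=\pi_v-1$ otherwise.
A linking is \emph{good} if it has the following two properties.
\begin{enumerate}
\item[(L1)] Every row sum and every column sum of $Z$ has absolute value at most $\Gamma$.
\item[(L2)] For every clustering, the sum of $Z_{uv}$ over all $u\in W$ and $v\in K$ that share a cluster is at most $\Gamma\sqrt{i_p}+\Gamma^2$.
\end{enumerate}

\begin{lemma}\label{lem:random}
If each pair $\{u,v\}$ with $u\in W$ and $v\in K$ is made a non-edge with probability $\pi_v$, independently, then the linking is good with probability $1-o(1)$.
\end{lemma}
\begin{proof}
The $Z_{uv}$ are independent centered $0/1$ variables.
By~(\ref{eq:tail}), each of the $n$ sums in (L1) violates its bound with probability at most $2\exp(-2\Gamma^2/n)$.
The sum in (L2) has at most $i_p$ terms, so each of the at most $n^n$ clusterings violates (L2) with probability at most $\exp(-2\Gamma^2)$.
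As $\Gamma^2\ge n^{1+2\gamma}$, a union bound completes the proof. \qed
\end{proof}

For a somewhat larger core, no randomness is needed. The proof is given in App.~\ref{app:linking}.

\begin{lemma}\label{lem:explicit}
If $\alpha\ge4/5$, a good linking can be computed in deterministic polynomial time.
\end{lemma}

We first consider the case that $H$ has a large clique.

\begin{lemma}\label{lem:yes}
If $\omega(H)\ge N^{1-\gamma}$, then $\sigma^*(G)=\Omega(n^{2\alpha-3\gamma})$ for every linking.
\end{lemma}
\begin{proof}
The core contains a clique with at least $s^{1-\gamma}$ vertices.
Together with singletons, it forms a clustering into cliques with $i_p=\Omega(n^{2\alpha-2\gamma})$.
The background alone contains $w(w/r-1)/2\ge p/(2r)$ non-edges, so $1-\rho\ge1/(2r)$.
Now apply Lemma~\ref{lem:lower}(i). \qed
\end{proof}

For the other case, we verify the two conditions of Proposition~\ref{prop:criterion}.

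\begin{lemma}\label{lem:degrees}
If the linking is good, every vertex of $G$ has degree $(1-1/r)(n-1)\pm O(\Gamma)$, and $\delta=1-\rho=(1\pm o(1))/r$.
\end{lemma}
\begin{proof}
By (L1) and~(\ref{eq:pi}), a vertex $v\in K$ lies in $\bar d(v)+w\pi_v\pm\Gamma=\lfloor n/r\rfloor\pm\Gamma$ non-edges.
A vertex of $W$ lies in $w/r-1+\sum_{v}\pi_v\pm\Gamma=n/r\pm(1+s^2/w+\Gamma)$ non-edges.
Both claims follow from~(\ref{eq:params}). \qed
\end{proof}

Graph powers are a classical means of amplifying gaps for cliques~\cite{gj}.
We use them for a different effect: a large subset of the core contains not just one non-edge, but many.

\begin{lemma}\label{lem:core}
If $\omega(H)\le N^\gamma$, then every $T\subseteq K$ with $|T|>2s^\gamma$ contains at least $|T|^2/r$ non-edges.
\end{lemma}
\begin{proof}
Call a vertex of $H$ \emph{frequent in coordinate $i$} if it is the $i$-th entry of at least $|T|/(2tN)$ tuples of $T$.
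At most $|T|/2$ tuples have an entry that is not frequent in its coordinate.
If the frequent vertices formed a clique in every coordinate, we would get $|T|/2\le N^{\gamma t}=s^\gamma$.
So in some coordinate, two distinct non-adjacent vertices are frequent.
The corresponding tuples give at least $|T|^2/(2tN)^2\ge|T|^2/r$ non-edges. \qed
\end{proof}

\begin{lemma}\label{lem:no}
If $\omega(H)\le N^\gamma$ and the linking is good, then every clustering of $G$ satisfies
\[
i_e\le(1-1/r)\,i_p+O\bigl(\Gamma\sqrt{i_p}+\Gamma^2\bigr).
\]
\end{lemma}
\begin{proof}
The difference $i_e-(1-1/r)i_p$ equals $i_p/r$ minus the number of intracluster non-edges.
We split it according to the three types of pairs.
For a cluster $C$, let $w_C:=|C\cap W|$ and $s_C:=|C\cap K|$.

\emph{Pairs in the background.}
By convexity, $C\cap W$ contains at least $w_C^2/(2r)-w_C/2$ non-edges.
So it contributes at most $w_C/2$, and all clusters together contribute at most $n/2\le\Gamma^2$.

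\emph{Pairs in the core.}
If $s_C>2s^\gamma$, the contribution of $C\cap K$ is negative by Lemma~\ref{lem:core}.
Otherwise it is at most $\binom{s_C}2\le s^\gamma s_C$.
The total is at most $s^{1+\gamma}\le\Gamma^2$.

\emph{Mixed pairs.}
An intracluster pair with $u\in W$ and $v\in K$ contributes $Z_{uv}+1/r-\pi_v\le Z_{uv}+s/w$.
Every cluster with $s_C\ge1$ satisfies $w_C^2/2\le\binom{w_C+1}2\le i_p$.
Hence the number of these pairs is $\sum_Cw_Cs_C\le s\sqrt{2i_p}$.
By (L2), they contribute at most
$\Gamma\sqrt{i_p}+\Gamma^2+(s^2/w)\sqrt{2i_p}$, and $s^2/w=O(\Gamma)$. \qed
\end{proof}

\begin{theorem}\label{thm:hard}
Let $\alpha\in[3/4,1)$ be rational and $0<\varepsilon<1-\alpha$. Then
\[
\text{\textup{\textsc{Gap Surprise}}}(2\alpha-\varepsilon,\ 4\alpha-2+\varepsilon)
\]
is \NP-hard under randomized reductions that never err on yes-instances and err with probability $o(1)$ on no-instances.
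If $\alpha\ge4/5$, it is \NP-hard under deterministic reductions.
\end{theorem}
\begin{proof}
Choose $t$ such that $4\gamma\le\varepsilon$.
Construct $G$ with the linking of Lemma~\ref{lem:random} or, if $\alpha\ge4/5$, that of Lemma~\ref{lem:explicit}.
This takes polynomial time; note that all $\pi_v$ are multiples of $1/w$ and that $w$ is a power of two.

If $\omega(H)\ge N^{1-\gamma}$, then $\sigma^*\ge n^{2\alpha-\varepsilon}$ by Lemma~\ref{lem:yes}.
If $\omega(H)\le N^\gamma$ and the linking is good, then Lemmas~\ref{lem:degrees} and~\ref{lem:no} allow us to apply Proposition~\ref{prop:criterion} with the parameters $1-1/r$, $O(\Gamma)$ and $O(\Gamma^2)$. This gives
\[
\sigma^*=O(r\,\Gamma^2\log n)=O(n^{4\alpha-2+3\gamma}\log n),
\]
which is at most $n^{4\alpha-2+\varepsilon}$. \qed
\end{proof}

\begin{corollary}\label{cor:hard}
For every fixed $\varepsilon>0$, the following statements hold.
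\begin{enumerate}
\item[(i)] No randomized polynomial time algorithm approximates $\sigma^*$ within $n^{1/2-\varepsilon}$ unless $\NP=\RP$, and no deterministic one does so unless $\NP=\mathcal{ZPP}$.
\item[(ii)] It is \NP-hard to approximate $\sigma^*$ within $n^{2/5-\varepsilon}$.
\item[(iii)] It is \NP-hard to approximate the minimum of $S$ within $2^{n^{2-\varepsilon}}$.
\end{enumerate}
\end{corollary}
\begin{proof}
The rational number $S(\C)$ can be computed in polynomial time.
With a small $\varepsilon'$ in place of $\varepsilon$, the two thresholds of Theorem~\ref{thm:hard} differ by the factor $n^{2-2\alpha-2\varepsilon'}$, and an algorithm with a smaller exponent in its ratio separates the two cases.
For $\alpha=3/4$, a randomized algorithm as in (i) yields $\NP\subseteq\mathcal{BPP}$ and hence $\NP=\RP$.
A deterministic one yields $\NP\subseteq\mathrm{co}\RP$ and hence $\NP=\mathcal{ZPP}$.
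The choice $\alpha=4/5$ gives (ii).

For (iii), choose $\alpha\in[4/5,1)$ and $0<\varepsilon'<1-\alpha$ with $2\alpha-\varepsilon'>2-\varepsilon$.
An algorithm with the stated ratio returns a clustering with $\sigma\ge\sigma^*-n^{2-\varepsilon}$.
On large yes-instances, this is at least $n^{2\alpha-\varepsilon'}/2$, which exceeds $n^{4\alpha-2+\varepsilon'}$ by a polynomial factor. \qed
\end{proof}

Since $1/\binom pm\le S\le1$, every clustering is within a factor $2^{n^2/2}$ of the minimum of $S$.
The exponent in (iii) is therefore optimal.

The graphs constructed above are almost complete, but the hardness does not depend on this.
In App.~\ref{app:sparse}, we delete edges at random and obtain the following.

\begin{theorem}\label{thm:sparse}
Let $c\in(0,1)$ be rational and $\varepsilon>0$.
Unless $\NP=\RP$, no randomized polynomial time algorithm approximates $\sigma^*$ within $d^{1/2-\varepsilon}$ on graphs of maximum degree at most $d:=n^c$.
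\end{theorem}

\section{Approximate Solutions}
\label{sec:algorithm}
We now give an algorithm that matches these lower bounds.
It combines a greedy clustering, which suffices if $\sigma^*$ is small, with a partition into at most two clusters, which suffices if $\sigma^*$ is large.

\head{Greedy Clusterings.}
Compute a maximal matching, and let $\nu$ be its size.
Its endpoints cover all edges, so $\nu\ge m/(2d)\ge m/(2n)$, where $d$ is the maximum degree.
The matching edges and the remaining singletons form a clustering $\C_M$, and Lemma~\ref{lem:lower}(i) gives
\begin{equation}\label{eq:matching}
\sigma(\C_M)\ge\nu\ln(1/\rho)\ge\nu(1-\rho).
\end{equation}

\begin{lemma}\label{lem:greedy}
A clustering with $\sigma\ge\sqrt\mu/128$ can be computed in polynomial time.
\end{lemma}
\begin{proof}
\emph{Case 1: $\rho\le1/2$.}
Here $\mu=m$. If $\nu\ge\sqrt m/88$, then $\C_M$ suffices, as $(\ln2)/88>1/128$.
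Otherwise $\sqrt m<n/44$, and the set $U$ of matched vertices has size at most $\sqrt m/2$.
Hence at least $7m/8$ edges join $U$ to $V\setminus U$.

Let $\ell:=\lceil n/\sqrt m\rceil\le2n/\sqrt m$.
Go through the vertices of $V\setminus U$ and attach each one, if possible, to a neighbor in $U$ that so far has fewer than $\ell$ attached vertices.
Suppose that $y$ vertices get attached.
Every edge between $U$ and $V\setminus U$ contains an attached vertex or a vertex to which $\ell$ vertices are attached.
Thus $7m/8\le y|U|+(y/\ell)n\le\frac32y\sqrt m$, and so $y\ge\sqrt m/2$.
The resulting stars and the remaining singletons form a clustering with $i_e\ge y$ and $i_p\le\ell y$.
As $\rho\le4m/n^2$, we have $\eu\rho\ell\le8\eu\sqrt m/n<1/2$.
Lemma~\ref{lem:lower}(ii) gives $\sigma\ge y\ln2$.

\emph{Case 2: $\rho>1/2$.}
Here $\mu$ is the number of non-edges, $\delta=1-\rho$ and $\nu\ge(n-1)/8$.
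If $\delta\ge1/16$, then $\sigma(\C_M)\ge(n-1)/128\ge\sqrt\mu/128$.
Otherwise $1\le\mu<n^2/32$, and $j:=\lfloor4\mu/n\rfloor+1\le\max\{1,8\mu/n\}$ satisfies $j\le n/4$ and $j\le2\sqrt\mu$.
There are $n'\ge n/2$ vertices that lie in at most $4\mu/n$ non-edges each.
A greedy coloring of the complement graph partitions them into at most $j$ cliques.
Adding the other vertices as singletons, we get a clustering into cliques with
\[
i_p\ge\frac{(n')^2}{2j}-\frac{n'}2\ge\frac{(n')^2}{4j}\ge\frac{n^2}{16j}.
\]
Lemma~\ref{lem:lower}(i) gives $\sigma\ge\delta\,i_p\ge\mu/(8j)\ge\sqrt\mu/16$. \qed
\end{proof}

\head{Convex Program for the Excess.}
For $x\in[-1,1]^V$, let $Q(x):=\sum_{\{u,v\}}b_{uv}x_ux_v$.
As $Q$ is affine in each coordinate, we can move the coordinates to $\pm1$ one at a time without decreasing $Q$.
The weights sum to zero, so the two sign classes then form a clustering with
\begin{equation}\label{eq:signs}
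\Delta\ge Q(x)/2.
\end{equation}
This passage from clusterings to quadratic forms is due to Charikar and Wirth~\cite{cw} and was applied to modularity in~\cite{dd}.
Their rounding loses a logarithmic factor, which we avoid by including the rounding error in the objective.
Let $\mathcal E$ be the set of positive semidefinite $V\times V$ matrices with unit diagonal, and let
\[
F(Y):=\sum_{\{u,v\}}\Bigl(b_{uv}Y_{uv}-\frac12|b_{uv}|\,Y_{uv}^2\Bigr),\qquad F^*:=\max_{Y\in\mathcal E}F(Y).
\]
The following lemma is proved in App.~\ref{app:rounding}.

\begin{lemma}\label{lem:rounding}
A vector $x\in[-1,1]^V$ with $Q(x)\ge F^*/\eu-1$ can be computed in deterministic polynomial time.
\end{lemma}

\begin{lemma}\label{lem:excess}
In deterministic polynomial time, one can compute a clustering $\C'$ with $\Delta(\C')\ge0$ such that every clustering $\C$ with positive excess satisfies
\[
\psi\bigl(\Delta(\C),\kappa(\C)\bigr)\le100\,\bigl(\Delta(\C')+1\bigr).
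\]
\end{lemma}
\begin{proof}
Either all positive or all negative weights have absolute value $\delta$.
Hence every multiset $P$ of pairs satisfies
\begin{equation}\label{eq:abs}
\sum_{P}|b_{uv}|\le\Bigl|\sum_{P}b_{uv}\Bigr|+2\delta|P|.
\end{equation}

\emph{Claim 1: Every clustering $\xi$ with $\Delta(\xi)>0$ satisfies $F^*\ge\psi(\Delta(\xi),i_p(\xi))/2$.}

\emph{Proof of Claim 1:}
Let $\theta:=\Delta(\xi)/(\Delta(\xi)+2\delta\,i_p(\xi))$.
Let $Y$ have the entry $1$ on the diagonal, $\theta$ on the intracluster pairs of $\xi$, and $0$ elsewhere.
As $0<\theta\le1$, we have $Y\in\mathcal E$.
By~(\ref{eq:abs}), $F(Y)\ge\theta\Delta(\xi)-\frac12\theta^2(\Delta(\xi)+2\delta\,i_p(\xi))=\theta\Delta(\xi)/2$, as claimed.

For $1\le j\le n$, let $R_j$ consist of $j$ vertices of smallest degree.
Then $D_j:=D(R_j)$ is the maximum of $D$ over all sets of size $j$.
If $D_j>0$, put $\theta_j:=D_j/(D_j+2\delta jn)$, and let $x^{(j)}$ be $1-\theta_j$ on $R_j$ and $1$ elsewhere.

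\emph{Claim 2: If $D_j>0$, then $Q(x^{(j)})\ge\psi(D_j,jn)/2$.}

\emph{Proof of Claim 2:}
Expanding gives $Q(x^{(j)})=\theta_jD_j+\theta_j^2\,b(R_j)$.
Apply~(\ref{eq:abs}) to the multiset that lists, for each $u\in R_j$, all pairs containing $u$.
Pairs inside $R_j$ appear twice, so $2|b(R_j)|\le D_j+2\delta jn$.
Hence $Q(x^{(j)})\ge\theta_jD_j/2$, as claimed.

Among the all-ones vector, the vector of Lemma~\ref{lem:rounding} and the vectors $x^{(j)}$, choose $x$ with the largest value of $Q$.
Then $Q(x)\ge0$. Let $\C'$ be the clustering obtained from $x$ as in~(\ref{eq:signs}).

Now let $\C$ have excess $\Delta>0$, and put $\kappa:=\kappa(\C)$ and $\Psi:=\psi(\Delta,\kappa)$.
If $i_p(\C)\le p/2$, Claim 1 gives $F^*\ge\Psi/2$.
Otherwise, one of the three terms in Lemma~\ref{lem:giant} is at least $\Delta/3$.
If this is $\Delta(\C_1)$ or $\Delta(\C_2)$, Claim 1 gives $F^*\ge\psi(\Delta/3,\kappa)/2\ge\Psi/18$.
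If it is $D(R)$, Claim 2 with $j=|R|$ gives $Q(x^{(j)})\ge\psi(\Delta/3,2\kappa)/2\ge\Psi/36$.
As $18\eu<50$, we have $Q(x)\ge\Psi/50-1$ in all cases, and~(\ref{eq:signs}) completes the proof. \qed
\end{proof}

\begin{theorem}\label{thm:alg}
There is a deterministic polynomial time algorithm that returns a clustering whose value $A$ with respect to $\sigma$ satisfies
\begin{enumerate}
\item[(i)] $\sigma^*/A=O(\Lambda\mu^{1/4})=O(\sqrt n)$,
\item[(ii)] $A=\Omega\bigl((\sigma^*/n)^2\bigr)$, and
\item[(iii)] $\sigma^*/A=O(\sqrt{d\log n})$, where $d$ is the maximum degree.
\end{enumerate}
\end{theorem}
\begin{proof}
Return the best of $\C_M$ and the clusterings from Lemmas~\ref{lem:greedy} and~\ref{lem:excess}.
Then $A\ge\sqrt\mu/128$, and Lemma~\ref{lem:lower}(iii) gives $\Delta(\C')\le\sqrt{\mu A/2}$.
Moreover, $\ln(p+1)\le\Lambda+\ln\mu$.
Applying Lemmas~\ref{lem:upper} and~\ref{lem:excess} to an optimal clustering, we get
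\begin{equation}\label{eq:master}
\sigma^*\le1200\Lambda\bigl(\sqrt{\mu A/2}+1\bigr)+2(\Lambda+\ln\mu)=O\bigl(\Lambda\sqrt{\mu A}\bigr).
\end{equation}
Hence $\sigma^*/A=O(\Lambda\sqrt{\mu/A})=O(\Lambda\mu^{1/4})$.
Since $\mu\le\delta n^2$ and $\delta^{1/4}\ln(\eu/\delta)$ is bounded, (i) follows.
In the same way $\Lambda^2\mu=O(n^2)$, so squaring~(\ref{eq:master}) gives (ii).

If $\rho>1/2$, then $d>(n-1)/2$, and (iii) follows from (i).
Otherwise, (\ref{eq:matching}) gives $A\ge\frac m{2d}\ln(1/\rho)=\Omega(\mu\Lambda/d)$, and~(\ref{eq:master}) yields $\sigma^*/A=O(\sqrt{d\Lambda})$. \qed
\end{proof}

Part (ii) shows that Theorem~\ref{thm:hard} is tight for every $\alpha$ in its range.
On graphs with $\sigma^*\ge n^{2\alpha-\varepsilon}$, the algorithm reaches the value $\Omega(n^{4\alpha-2-2\varepsilon})$, while it is hard to exceed $n^{4\alpha-2+\varepsilon}$.

\section{Conclusion}
\label{sec:conclusion}
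Unless $\NP=\RP$, the best approximation ratio for $-\log S$ has exponent exactly $1/2$, both in the number of vertices and in a polynomially growing maximum degree.
The upper bound is attained by a deterministic algorithm.
One gap remains: under the assumption $\mathcal P\ne\NP$ alone, our lower bound for $-\log S$ has exponent $2/5$.
To reach $n^{1/2-\varepsilon}$, it would suffice to construct good linkings deterministically for $\alpha=3/4$.
This resembles the construction of two-source extractors (see~\cite{li} for recent progress), with a prescribed exponent in the error.

\clearpage
\appendix

\section{Proof of Lemma~\ref{lem:explicit}}
\label{app:linking}
We replace (L2) by a condition that can be checked in polynomial time:
\begin{enumerate}
\item[(L3)] For all distinct $u,u'\in W$, we have $\bigl|\sum_{v\in K}Z_{uv}Z_{u'v}\bigr|\le\sqrt s\,n^\gamma$.
\end{enumerate}
The first step is the Cauchy--Schwarz argument known from Lindsey's lemma, see~\cite{cg}.

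\begin{lemma}\label{lem:lindsey}
If $\alpha\ge4/5$, then (L3) implies (L2).
\end{lemma}
\begin{proof}
From $s\le n^\alpha$ and $\alpha\ge4/5$ we get
\begin{equation}\label{eq:s32}
s^{3/2}\le n^{4\alpha-2}=\Gamma^2n^{-2\gamma}.
\end{equation}
Fix a clustering, and let $w_C:=|C\cap W|$ and $s_C:=|C\cap K|$.
As $|Z_{uv}|\le1$, the clusters with $w_C\le\sqrt s$ contribute at most $\sqrt s\sum_Cs_C=s^{3/2}\le\Gamma^2$ to the sum in (L2).

For a cluster with $w_C>\sqrt s$, let $y_C\in\mathbb R^K$ be the sum of the rows of $Z$ indexed by $C\cap W$. By (L3),
\[
\|y_C\|^2\le w_Cs+w_C^2\sqrt s\,n^\gamma\le2w_C^2\sqrt s\,n^\gamma .
\]
Such a cluster contributes at most $\sqrt{s_C}\,\|y_C\|$, and it satisfies $w_C^2\le4\binom{|C|}2$.
By the Cauchy--Schwarz inequality, all these clusters together contribute at most
\[
\sqrt s\,\Bigl(\sum_C\|y_C\|^2\Bigr)^{1/2}\le\bigl(8s^{3/2}n^\gamma\,i_p\bigr)^{1/2}.
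\]
By~(\ref{eq:s32}), this is at most $\Gamma\sqrt{i_p}$ once $n^\gamma\ge8$. \qed
\end{proof}

\begin{proof}[of Lemma~\ref{lem:explicit}]
We use the standard polynomial construction of random variables with limited independence, see~\cite{abi}.
Let $q:=2t$, so that $q\gamma=4$.
Identify the field with $w^2$ elements with the set $\{0,\dots,w^2-1\}$, and assign distinct field elements $a_{uv}$ to the $ws\le w^2$ pairs in $W\times K$.
Choose a polynomial $f$ of degree less than $2q$ uniformly at random, and make $\{u,v\}$ a non-edge if and only if $f(a_{uv})<\pi_vw^2$.
Since $\pi_vw^2$ is an integer, the $Z_{uv}$ have mean zero. Any $2q$ of them are independent.

Conditions (L1) and (L3) involve at most $n^2$ sums.
Each such sum $U$ consists of $\ell$ terms of mean zero and absolute value at most $1$, any $q$ of which are independent.
Here $\ell\le n$ in (L1) and $\ell=s$ in (L3).
In the expansion of $\Ex U^q$, a product vanishes unless each of its factors occurs at least twice.
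The remaining products have at most $q/2$ distinct factors, so $\Ex U^q\le q^q\ell^{q/2}$.
As $q$ is even, Markov's inequality gives
\[
\Pr\bigl[|U|>\sqrt\ell\,n^\gamma\bigr]\le q^qn^{-4}.
\]
Since $n^{1/2+\gamma}\le\Gamma$, some $f$ satisfies both (L1) and (L3).
We find it by trying all $w^{4q}$ polynomials, which takes polynomial time because $q$ is a constant.
The resulting linking is good by Lemma~\ref{lem:lindsey}. \qed
\end{proof}

\section{Proof of Theorem~\ref{thm:sparse}}
\label{app:sparse}
Let $\alpha:=1-c/4$, and choose $t$ so large that $4\gamma<1-\alpha$ and $7\gamma<c\varepsilon$.
Construct $G$ as in Sect.~\ref{sec:complexity} with a random linking.
By Lemma~\ref{lem:random}, we may assume that the linking is good.
Let $\tau$ be the power of $1/2$ with $n^{c-1}/4<\tau\le n^{c-1}/2$. Then
\[
\tau\Gamma=\Theta(n^{c/2+\gamma})\qquad\text{and}\qquad\tau\Gamma^2=\Theta(n^{1+2\gamma}).
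\]
We obtain $G'$ from $G$ by keeping each edge independently with probability $\tau$.
In this section, primed quantities refer to $G'$.

By~(\ref{eq:tail}), a binomial variable with mean at most $M$ deviates from its mean by more than $2\sqrt{M\lambda}+4\lambda$ with probability at most $2\eu^{-\lambda}$.
We apply this to the $n$ degrees, with $M=\tau n$ and $\lambda=2\ln n$.
We also apply it to $i_e'(\C)$ for each of the at most $n^n$ clusterings, with $M=\tau\,i_p(\C)$ and $\lambda=2n\ln n$.
Note that $\sqrt{\tau n\ln n}=O(\tau\Gamma)$ and $n\ln n=O(\tau\Gamma^2)$.
Put $\rho_0:=\tau(1-1/r)$.
Together with Lemma~\ref{lem:degrees}, we get that, with probability $1-o(1)$, all vertices $u$ and all clusterings $\C$ satisfy
\begin{align}
\deg_{G'}u&=\rho_0(n-1)\pm O(\tau\Gamma),\label{eq:sdeg}\\
i_e'(\C)&=\tau\,i_e(\C)\pm O\bigl(\tau\Gamma\sqrt{i_p(\C)}+\tau\Gamma^2\bigr).\label{eq:sedges}
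\end{align}
Assume that this is the case.
By~(\ref{eq:sdeg}) and~(\ref{eq:params}), the maximum degree of $G'$ is at most $2\tau n\le n^c$, and $\delta'=\rho'=\rho_0\pm o(\tau/r)\ge\tau/2$.

\emph{Case 1: $\omega(H)\le N^\gamma$.}
By Lemma~\ref{lem:no}, (\ref{eq:sdeg}) and~(\ref{eq:sedges}), Proposition~\ref{prop:criterion} applies to $G'$ with the parameters $\rho_0$, $O(\tau\Gamma)$ and $O(\tau\Gamma^2)$. Hence
\[
\sigma^*(G')=O(\tau\Gamma^2\log n)=O(n^{1+2\gamma}\log n).
\]

\emph{Case 2: $\omega(H)\ge N^{1-\gamma}$.}
In $G$, the clustering from the proof of Lemma~\ref{lem:yes} has $i_e=i_p=:k$ with $k=\Omega(n^{2\alpha-2\gamma})$.
Thus $\Gamma/\sqrt k=O(n^{\alpha-1+2\gamma})=o(1/r)$, and~(\ref{eq:sedges}) gives $i_e'=\tau k\,(1\pm o(1/r))$.
It follows that $i_e'\le2\tau k$ and $\Delta'=i_e'-\rho'k\ge\tau k/(2r)$.
By the second bound of Lemma~\ref{lem:lower}(iii),
\[
\sigma^*(G')\ge\frac{\tau k}{16r^2}=\Omega(n^{1+c/2-4\gamma}).
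\]

The bounds in the two cases differ by a factor of at least $n^{c/2-7\gamma}$, which exceeds $d^{1/2-\varepsilon}=n^{c/2-c\varepsilon}$ by a polynomial factor.
An algorithm with ratio $d^{1/2-\varepsilon}$ would therefore decide \textsc{Gap Clique}$(\gamma)$ with probability at least $2/3-o(1)$.
This implies $\NP\subseteq\mathcal{BPP}$ and hence $\NP=\RP$. \qed

\end{document}
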